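\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\renewcommand{\labelenumi}{\arabic{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Order-Exact Miss Rates and a Zero--One Law for Parity Space Detection of Replay Attacks in Linear Gaussian Systems}
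\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The miss rate of parity space detectors under replay attack is determined, up to constant factors, for zero-mean linear Gaussian control loops whose output passes through a public filter before transmission. The filter poles lie in the closed unit disk, those on the circle are assumed to be excited by the noise, and the attacker resends recorded packets unchanged. First, for a replay with onset $T$ and lag $h$ above a fixed constant, the $\chi^2$ test misses with probability of the order of an explicit function $q(T,h)$ of the Jordan structure of the filter. No test on the same residual window achieves a smaller order. Second, the attacker is allowed to choose $T$ and $h$ after seeing the data. If $\sum q(T,h)$ converges, the $\chi^2$ test almost surely misses only finitely many of the possible replays, and its worst-case miss rate has the order of the tail of this series. If the series diverges, every fixed-window parity space detector with false alarm rate below one is defeated with probability one. Third, the criterion is evaluated. The passive design and the first-order orthogonal filter with at most four outputs are always defeated, whereas a triple integrator, or five suitably placed simple poles, suffice even for a single output. The horizon protected by damped versions of such filters is also found. These results strengthen the moment bounds of Zhao, Shi, Ding, Li, and Fu, which concern a replay independent of the current state.
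\end{abstract}

\section{Introduction}
The signals of a networked control system travel over links that an adversary may read and overwrite. One of the cheapest ways to exploit this is the replay attack \cite{mo}: healthy packets are recorded, and are resent later while the plant is being manipulated. Because the forged data were produced by the plant itself, they pass most statistical checks.

Most countermeasures rely on extra excitation or on a secret. Watermarking adds a private signal to the input and pays for it in control cost \cite{mo,satch,naha}, and the dynamic detector of \cite{khazraei} also perturbs the input. Moving target and coding schemes alter the dynamics or the transmitted data in a way hidden from the attacker \cite{griffioen,ferrari,ye}. A code built from the state estimate is studied in \cite{guo}, and challenge signals with secret irrational frequencies are used in \cite{schlor}. Zhao \emph{et al.} \cite{zhao} proposed a route that needs neither excitation nor a shared key. They observed that a parity relation \cite{chow} is violated while its window straddles the start of the replay. Their Theorems 1 and 2 bound the resulting detection rates of the $\chi^2$ and likelihood ratio (LR) tests in terms of two moments of the test statistic. They also proposed a marginally stable output filter to enlarge the violation. Approximate miss rates of finite-memory LR tests have since been obtained for small parameter changes \cite{penacho}.

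Three questions about the parity space approach remain.
\begin{enumerate}
\item The known bounds are far apart. For usual thresholds, the lower bound of \cite[Theorem 1]{zhao} never certifies a detection rate above $1/65$, even when the true rate tends to one (Remark \ref{rem:old}).
\item The analysis assumes a steady state, which a marginally stable filter does not have.
\item The replayed segment is taken to be independent of the current state, although an attacker can wait until a recorded segment fits. Chen \emph{et al.} \cite[Example 1]{chen} point this out for periodic and quasi-periodic steady states and turn to watermarking. To our knowledge, it has not been determined which keyless time-invariant filters withstand such an attacker in a noisy loop.
\end{enumerate}

We address these questions for zero-mean linear Gaussian loops and verbatim replay, with or without replay of the input. The filter has arbitrary order, no poles outside the unit disk, and noise excitation at its poles on the unit circle (Assumption \ref{as}). All lower bounds on miss rates concern detectors that use parity residuals from a window of fixed, but arbitrary, length. The contributions are as follows. (1) The miss rate of a prescribed replay, with lag above a fixed constant, is found up to constant factors, and the $\chi^2$ test attains the best order (Theorem \ref{th:fixed}). (2) The independence assumption is removed. One explicit series decides whether an attacker who chooses the replay succeeds with probability one or with vanishing probability, and in the second case it gives the order of that probability (Theorem \ref{th:main}). (3) The series is evaluated for the main filter families. The orthogonal filter recommended in \cite{zhao} fails for $p\le4$ outputs and can be made to work for every $p\ge5$, and for one output the least sufficient filter order is three (Theorems \ref{th:roots} and \ref{th:rot}). (4) For damped filters, whose output variance is bounded, the protected horizon is determined (Theorem \ref{th:leak}).

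Several ideas in the proofs are classical. Viewing an abrupt change as a state jump goes back to \cite{willsky}. The threshold between dimensions four and five reflects the theorem of Erd\H{o}s and Taylor on intersections of random walks \cite{erdos}. We use the second moment method as in \cite{kochen}, a form of Berman's local nondeterminism \cite{berman}, and the standard scaling of autoregressions with unit roots \cite{chan}.

Section II sets up the problem. Section III analyzes the residual and proves the two main theorems. Section IV turns to filter design, Section V works out an example, and Section VI concludes.

\textbf{Notation}. We write $|\cdot|$ for the Euclidean norm, $\col\{a,b\}$ for a stacked vector, and $\|x\|$ for the distance from a real number $x$ to the nearest integer. For numbers or positive semidefinite matrices, $U\lesssim V$ means $U\preceq cV$ for a constant $c$, and $U\asymp V$ means $U\lesssim V\lesssim U$. Constants may depend on the loop, the filter, the initial covariance, the window, and the false alarm rate. They do not depend on the replay, on the set of replays considered, or otherwise on the detector.

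\section{Preliminaries}
\subsection{System Configuration}
The plant and the controller are
\begin{align}
x(k+1)&=Ax(k)+B_uu(k)+B_ww(k), & y(k)&=Cx(k)+v(k),\label{plant}\\
x_c(k+1)&=A_cx_c(k)+B_cy_d(k), & u_c(k)&=C_cx_c(k)+D_cy_d(k),\nonumber
\end{align}
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $w,v$ are independent zero-mean white Gaussian noises with covariances $Q>0$ and $R>0$. The controller may be static. The sensor transmits $\zeta$, and the monitoring side decodes the received signal $\zeta_d$:
\begin{equation}\label{filter}
\zeta(k)=\sum_{i=1}^{\nu}A_i\zeta(k-i)+y(k),\qquad
y_d(k)=\zeta_d(k)-\sum_{i=1}^{\nu}A_i\zeta_d(k-i).
\end{equation}
Both signals are zero for $k<0$. The detector sees $y_d$ and an input signal $u_d$. Without attack, $\zeta_d=\zeta$, $y_d=y$, and $u_d=u=u_c$, so the filter has no effect on control performance. The passive design of \cite{zhao} is the case $\nu=1$, $A_1=0$. Its active design is $\nu=1$, $A_1=A_\zeta$, for which an orthogonal $A_\zeta$ is recommended there.

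Put $\xi_i(k)=\sum_{j=i+1}^{\nu}A_j\zeta(k+i-j)$ and $\xi=\col\{\xi_0,\dots,\xi_{\nu-1}\}$. Then $\zeta=\xi_0+y$ and
\[
\xi(k+1)=F\xi(k)+Gy(k),\qquad G=\col\{A_1,\dots,A_\nu\},\qquad F=F_0+G\,[\,I\ \ 0\ \cdots\ 0\,],
\]
where $F_0$ is the nilpotent block upper shift.

\begin{assumption}\label{as}
The attack-free loop \eqref{plant} is asymptotically stable, and $\col\{x(0),x_c(0)\}$ is zero-mean Gaussian and independent of the noises. The spectral radius of $F$ is at most one. At each eigenvalue $\lambda$ of $F$ with $|\lambda|=1$, the closed-loop transfer matrix from $(w,v)$ to $y$ has full row rank.
\end{assumption}

The rank condition holds if $\lambda I-A_c$ is invertible and $[\lambda I-A\ \ B_w]$ has full row rank. Indeed, any value of $y$ at $z=\lambda$ then determines $u$, after which the plant equations can be solved for $x$, $w$, and $v$. No steady state is assumed.

Let $(\lambda_j,m_j)$ list the eigenvalues and sizes of the complex Jordan blocks of $F$ on the unit circle, with conjugate blocks counted separately. Set
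\[
d=\sum_jm_j,\qquad D=\sum_jm_j^2 .
\]

\subsection{Replay Attack Model}
Fix integers $\alpha\ge\nu$ and $s_0\ge n$, and put $s=s_0+\alpha-1$. The \emph{replay} $(T,h)$ has onset $T$, lag $h$, and source time $\tau=T-h$. There is no attack before $T$, and
\[
\zeta_d(T+i)=\zeta(\tau+i),\qquad 0\le i<\alpha .
\]
Either the input is replayed too, $u_d(T+i)=u(\tau+i)$, or $u_d=u_c$. All results hold in both modes. The plant input from time $T$ on, and all packets after the first $\alpha$, are arbitrary. The admissible replays form the set
\[
\cP=\{(T,h):T>s,\ \alpha\le h\le T\}.
\]
Let $X=\col\{x,x_c,\xi\}$ have dimension $n_X$. We put $h_0=s+1+n_X$ and write $\cP_0$ for the set of admissible replays with $h\ge h_0$.

\subsection{Parity Space Detectors}
Let $Y_d$ and $U_d$ stack $y_d$ and $u_d$ over the window $[T-s_0,T+\alpha-1]$. Let $H_0=\col\{C,CA,\dots,CA^s\}$, and let $H_u$ be the strictly lower triangular block Toeplitz matrix with blocks $CA^{i-j-1}B_u$ for $i>j$. The residual is
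\begin{equation}\label{res}
r(T,h)=Z(Y_d-H_uU_d)\in\mathbb R^l ,
\end{equation}
where the rows of $Z$ form a basis of the left null space of $H_0$. Without attack the residual depends only on the noises in the window, and since $R>0$ we can normalize $Z$ so that it is $N(0,I)$. Under attack, let $\Theta(T,h)=\cov\{r(T,h)\}$.

Fix a false alarm rate $\gamma\in(0,1)$. A \emph{detector} is a family of Borel sets $\cA_{T,h}\subset\mathbb R^l$, each of standard Gaussian measure at least $1-\gamma$. It \emph{misses} $(T,h)$ if $r(T,h)\in\cA_{T,h}$. The $\chi^2$ test uses the ball $|r|^2\le J_{th}$ of measure $1-\gamma$.

This class is wide. Since the sets may depend on $(T,h)$, it contains time-varying tests and the LR test matched to the true replay. A parity vector of a subwindow, padded with zeros, is a parity vector of the whole window and gives the same residual. Hence any rule that inspects finitely many parity residuals, with any orders and parity matrices, is covered once $s_0$ and $\alpha$ are large enough, provided that it stays silent with probability at least $1-\gamma$ when there is no attack. The parity residuals of the plant--filter cascade used in \cite{zhao} are included, because they cannot depend on the free initial filter state and are therefore plant residuals of $(u_d,y_d)$.

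\subsection{Problem Formulation}
All residuals $r(T,h)$ are functions of one attack-free trajectory. For $\cI\subset\cP$, define the \emph{worst-case miss rate}
\[
\beta(\cI)=\Prob\{\text{some }(T,h)\in\cI\text{ is missed}\},\qquad
\beta_N=\beta(\{(T,h)\in\cP:T\ge N\}).
\]
No attacker who launches one replay from $\cI$ passes the test with greater probability. Moreover, $r(T,h)$ is determined before time $T$, because $h\ge\alpha$. An attacker who knows the model, the detector, the controller state, and the past data therefore attains $\beta(\cI)$ by launching at the first opportunity. The detection rate studied in \cite{zhao} corresponds to $1-\beta(\cI)$ for a single pair.

Our aim is to evaluate $\beta(\cI)$. The answer involves the weights
\begin{equation}\label{q}
q(T,h)=\prod_j\left[T^{m_j^2}\Big(a_j^2+\frac hT\Big)\Big(a_j^2+\frac{h^2}{T^2}\Big)^{m_j-1}\right]^{-1/2},
\qquad a_j=|\lambda_j^h-1|,
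\end{equation}
defined for $1\le h\le T$, where an empty product equals one. We write
\[
q(\cI)=\sum_{(T,h)\in\cI}q(T,h),\qquad \sigma(T)=\sum_{h=1}^Tq(T,h),\qquad S_L=\sum_{T=1}^L\sigma(T).
\]
Clearly $q(T,h)\gtrsim T^{-D/2}$, and the reverse bound holds for $h\ge T/2$. For a fixed integer $h_1$ and $h<h_1$, the inequality $|\lambda^{h_1h}-1|\le h_1|\lambda^h-1|$ gives $q(T,h)\lesssim q(T,h_1h)$. Thus, for each fixed $h_1$ and all large $T$,
\begin{equation}\label{trim}
\sigma(T)\asymp\sum_{h_1\le h\le T/2}q(T,h).
\end{equation}

\section{Miss Rate Analysis of the Parity Space Method}
We first show that the residual measures the jump of the marginally stable part of the filter state. We then estimate the covariance of one and of two such jumps, and finally convert these estimates into miss rates. Assumption \ref{as} is in force throughout. In Propositions \ref{pr:jump}--\ref{pr:two}, $X(0)$ may be any Gaussian vector independent of the noises, and the constants do not depend on its mean.

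\subsection{Effect of the Replay on the Residual}
Let $e=\col\{Q^{-1/2}w,R^{-1/2}v\}$, and let $(\bar A,\bar B,\bar C,\bar D)$ be the closed loop from $e$ to $y$, with state $\col\{x,x_c\}$. Without attack,
\[
X(k+1)=\cF X(k)+\cG e(k),\qquad
\cF=\begin{bmatrix}\bar A&0\\G\bar C&F\end{bmatrix},\qquad
\cG=\begin{bmatrix}\bar B\\G\bar D\end{bmatrix}.
\]
Let the columns of $V$ be a real basis of the spectral subspace of $F$ for the unit circle, so that $FV=V\Lambda$ with $\Lambda\in\mathbb R^{d\times d}$. Since $\bar A$ is Schur stable, the spectral decomposition of $\cF$ gives
\begin{equation}\label{split}
X=X_s+\col\{0,V\eta\},\qquad \eta(k+1)=\Lambda\eta(k)+\Gamma e(k),
\end{equation}
where $X_s$ is the state of a stable system driven by $e$. In particular, $x$, $x_c$, $y$, and $u$ are linear in $(X_s,e)$.

The pair $(\Lambda,\Gamma)$ is controllable. Otherwise $\cF$ would have a left eigenvector $[f_1\ f_2]$, with eigenvalue $\lambda$ on the unit circle, that annihilates $\cG$. Then $f_1=f_2G\bar C(\lambda I-\bar A)^{-1}$, so $f_2\ne0$, and $f_2G[\bar C(\lambda I-\bar A)^{-1}\bar B+\bar D]=0$. Assumption \ref{as} forces $f_2G=0$. Hence $f_2F_0=\lambda f_2$, which is impossible because $F_0$ is nilpotent.

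\begin{proposition}[residual as a state jump]\label{pr:jump}
There is a matrix $\Psi$ of full column rank such that, for all $(T,h)\in\cP$,
\begin{equation}\label{jump}
r(T,h)=\Psi\big(\eta(\tau)-\eta(T)\big)+\epsilon(T,h).
\end{equation}
Here $\epsilon$ is a fixed linear function of $X_s(k)$ and $e(k)$ for $k\in[T-s_0,T]\cup[\tau,\tau+\alpha)$, so $\cov\{\epsilon\}\lesssim I$. Moreover, $\Theta(T,h)\gtrsim I$ on $\cP_0$.
\end{proposition}

\begin{proof}
With $\xi_i=0$ for $i\ge\nu$, \eqref{filter} yields
\begin{equation}\label{decoded}
y_d(T+i)=y(\tau+i)+\xi_i(\tau)-\xi_i(T),\qquad 0\le i<\alpha .
\end{equation}
Substituting \eqref{split} gives \eqref{jump}. A nonzero value $z$ of $\eta(\tau)-\eta(T)$ contributes to $Y_d$ the nonzero vector $\col\{0,Vz,0\}$, whose first $s_0$ blocks vanish. Its contribution to $U_d$ is either zero or the causal response of the controller to this vector. As $H_u$ is strictly lower triangular, the contribution to $Y_d-H_uU_d$ is nonzero and starts with $s_0\ge n$ zero blocks. By the Cayley--Hamilton theorem, no such vector lies in the range of $H_0$, which is the kernel of $Z$. Thus $\Psi z\ne0$.

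Now let $h\ge h_0$. By \eqref{decoded}, $r=r_1+r_2$, where $r_1$ is a fixed linear function of $X(\tau),e(\tau),\dots,e(\tau+\alpha-1)$ and $r_2$ is a fixed linear function of $X(T-s_0),e(T-s_0),\dots,e(T-1)$. For $\ell\in\mathbb R^l$ and $k\ge\tau$, let $f_k$ and $g_k$ be the coefficients of $e(k)$ in $\ell^\top r_1$ and $\ell^\top r_2$. Then $f_k=0$ for $k\ge\tau+\alpha$, and
\[
\var\{\ell^\top r\}\ge\sum_{k=\tau}^{\tau+\alpha-1}|f_k+g_k|^2+\sum_{k=\tau+\alpha}^{T-1}|g_k|^2 .
\]
For $k<T-s_0$, $g_k$ has the form $\varphi^\top\cF^{T-s_0-1-k}\cG$. Since $h\ge h_0$, the $n_X$ indices starting at $\tau+\alpha$ lie in this range. By the Cayley--Hamilton theorem, each of $g_\tau,\dots,g_{\tau+\alpha-1}$ is a fixed linear combination of $g_{\tau+\alpha},\dots,g_{\tau+\alpha+n_X-1}$. Consequently,
\begin{equation}\label{form}
\var\{\ell^\top r\}\gtrsim\sum_{k=\tau}^{\tau+\alpha-1}|f_k|^2+\sum_{k=T-s_0}^{T-1}|g_k|^2 .
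\end{equation}
The right side is a quadratic form in $\ell$ that does not depend on $(T,h)$. To see that it is positive definite, let $\ell\ne0$ and consider the last nonzero block $z_*$ of $\ell^\top Z$. The scalar $\ell^\top r$ involves $y_d$ only up to that position and $u_d$ only before it. If the position is a time $T+i$, then $v(\tau+i)$ has coefficient $z_*$ in $\ell^\top r_1$. If it is a time $k<T$, then $v(k)$ has coefficient $z_*$ in $\ell^\top r_2$. In both cases the form is positive.
\end{proof}

\subsection{Covariance of One and Two Replays}
Introduce the reference process
\[
\tilde\eta(k+1)=\Lambda\tilde\eta(k)+\tilde e(k),\qquad\tilde\eta(0)=0,
\]
driven by standard white Gaussian noise in $\mathbb R^d$. Put $\Delta=\tilde\eta(T)-\tilde\eta(\tau)$. The covariances of $\tilde\eta(t)$ and $\Delta$ are
\begin{equation}\label{Sigma}
W_t=\sum_{k=0}^{t-1}\Lambda^k(\Lambda^k)^\top,\qquad
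\Sigma(T,h)=W_h+(\Lambda^h-I)W_\tau(\Lambda^h-I)^\top .
\end{equation}
The Appendix shows that, for $t\ge1$, $t'\le2t$, and $1\le h\le T$,
\begin{gather}
W_t\gtrsim tI,\qquad W_{3t}\lesssim W_t,\qquad \Lambda^tW_{t'}(\Lambda^t)^\top\lesssim W_t,\label{double}\\
\det\big(I+\Sigma(T,h)\big)\asymp q(T,h)^{-2}.\label{det}
\end{gather}
Primes will refer to a second replay $(T',h')$.

\begin{proposition}[reduction to the reference process]\label{pr:ref}
For all pairs of admissible replays,
\begin{gather}
I+\Theta(T,h)\asymp I+\Psi\Sigma(T,h)\Psi^\top,\qquad \det\big(I+\Theta(T,h)\big)\asymp q(T,h)^{-2},\label{one}\\
\det\big(I+\cov\{\col\{r,r'\}\}\big)\asymp\det\big(I+\cov\{\col\{\Delta,\Delta'\}\}\big).\label{pair}
\end{gather}
\end{proposition}

\begin{proof}
Let $(\ell_t)_{t\ge0}$ be a finitely supported sequence in $\mathbb R^d$. For $k\ge-1$ put $\psi_k=\sum_{t>k}(\Lambda^\top)^{t-1-k}\ell_t$, so that $\psi_{k-1}=\Lambda^\top\psi_k+\ell_k$. Then
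\[
\var\Big\{\sum_t\ell_t^\top\tilde\eta(t)\Big\}=\sum_{k\ge0}|\psi_k|^2,\qquad
\var\Big\{\sum_t\ell_t^\top\eta(t)\Big\}=\var\{\psi_{-1}^\top\eta(0)\}+\sum_{k\ge0}|\Gamma^\top\psi_k|^2 .
\]
The second variance is $\lesssim|\ell_0|^2+\sum_{k\ge0}|\psi_k|^2$. Conversely, choose $K$ such that $\Lambda-\Gamma K$ is stable. The backward recursion
\[
\psi_{k-1}=(\Lambda-\Gamma K)^\top\psi_k+K^\top\Gamma^\top\psi_k+\ell_k
\]
gives $\sum_{k\ge0}|\psi_k|^2\lesssim\sum_{k\ge0}|\Gamma^\top\psi_k|^2+\sum_t|\ell_t|^2$. So the two variances are comparable once $\sum_t|\ell_t|^2$ is added to both.

Apply this to sequences supported on $\{\tau,T,\tau',T'\}$, and use \eqref{jump} with $\cov\{\epsilon\}\lesssim I$. We obtain
\[
I+\cov\{\col\{r,r'\}\}\asymp I+\cov\{\col\{\Psi\Delta,\Psi\Delta'\}\},
\]
and likewise for one replay. A factor of full column rank changes these determinants only by bounded factors, since $\det(I+\Psi\Sigma\Psi^\top)=\det(I+\Sigma^{1/2}\Psi^\top\Psi\Sigma^{1/2})$ and $\Psi^\top\Psi\asymp I$. Now use \eqref{det}.
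\end{proof}

For a Gaussian vector $z$ with any mean, and for $t,J>0$, Markov's inequality gives
\begin{equation}\label{ball}
\Prob\{|z|^2\le J\}\le e^{tJ/2}\,\E\, e^{-t|z|^2/2}\le e^{tJ/2}\det(I+t\cov\{z\})^{-1/2}.
\end{equation}
The next estimate limits how strongly the opportunities of the attacker can cluster. It is the main step toward Theorem \ref{th:main}.

\begin{proposition}[two replays]\label{pr:two}
Fix $b>0$. For every $(T,h)\in\cP$ and $L\ge T$,
\begin{equation}\label{two}
\sum_{(T',h')\in\cP,\ T'\le L}\Prob\{|r(T,h)|\le b,\ |r(T',h')|\le b\}\lesssim q(T,h)\,S_L .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Omega$ be the conditional covariance of $\Delta'$ given $\tilde\eta(\tau)$ and $\tilde\eta(T)$. The Schur complement of $I+\Sigma(T,h)$ in $I+\cov\{\col\{\Delta,\Delta'\}\}$ is $I$ plus the covariance of $\Delta'$ given a noisy observation of $\Delta$. It therefore dominates $I+\Omega$. By \eqref{ball}, \eqref{pair}, and \eqref{det}, each term in \eqref{two} is $\lesssim q(T,h)\det(I+\Omega)^{-1/2}$. It remains to show that
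\begin{equation}\label{goal}
\sum_{(T',h')\in\cP,\ T'\le L}\det(I+\Omega)^{-1/2}\lesssim S_L .
\end{equation}

Write $\Delta'=\mathcal L\tilde e$, where $\tilde e$ stacks the noise. Then $\Omega=\mathcal L\Pi\mathcal L^\top$, where $\Pi$ is the orthogonal projection onto the input sequences for which $\tilde\eta(\tau)=\tilde\eta(T)=0$. If a linear map $\Phi$ takes values in this subspace and has bounded norm, then $\Pi\gtrsim\Phi\Phi^\top$, and hence
\begin{equation}\label{test}
\Omega\gtrsim(\mathcal L\Phi)(\mathcal L\Phi)^\top .
\end{equation}
We construct such maps as follows. Take $t_0\ge0$ and $1\le t'\le2t$ such that the open interval $(t_0,t_0+t'+t)$ contains neither $\tau$ nor $T$. Starting from rest at $t_0$, apply an arbitrary input $f$ for $t'$ steps, and then steer to zero in $t$ steps with minimum energy. Let $\Phi f$ be the whole input. The state $z$ reached at $t_0+t'$ satisfies $zz^\top\preceq|f|^2W_{t'}$. By \eqref{double}, the steering energy $(\Lambda^tz)^\top W_t^{-1}\Lambda^tz$ is $\lesssim|f|^2$. The trajectory vanishes outside the open interval, so \eqref{test} applies.

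Let $\delta^-\le\delta^+$ be the distances of the two points $\tau'$ and $T'$ from the set $\mathcal K=\{0,\tau,T\}$. Note that $\delta^+-\delta^-\le h'$.

\emph{Case 1: $\delta^+\ge2h'$.} Then $\delta^-\ge h'$, and $[\tau',T']$ contains no point of $\mathcal K$. Take $t_0=\tau'-\delta^-$, $t'=\delta^-+h'$, and $t=\delta^-$. Then \eqref{test} reads $\Omega\gtrsim\Sigma(\delta^-+h',h')$, so the term in \eqref{goal} is $\lesssim q(\delta^-+h',h')$. At most twelve replays share the same $(\delta^-,h')$, and $\delta^-+h'\le T'\le L$. These terms sum to $\lesssim S_L$.

\emph{Case 2: $0<\delta^+<2h'$.} Let $t_*\in\{\tau',T'\}$ be at distance $\delta^+$ from $\mathcal K$. Take $t=t'=\lceil\delta^+/2\rceil$ and $t_0=t_*-t$. As $t\le\min\{\delta^+,h'\}$, the interval $(t_*-t,t_*+t)$ avoids both $\mathcal K$ and the other endpoint. Hence $\Omega\gtrsim W_t\gtrsim W_{\delta^+}$. There are $O(\delta)$ replays with $\delta^+=\delta$, and $\delta\le L$. Since $\Sigma(\delta,i)\preceq4W_\delta$ for all $1\le i\le\delta$, \eqref{det} gives $\delta\det(I+W_\delta)^{-1/2}\lesssim\sigma(\delta)$. These terms also sum to $\lesssim S_L$.

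Finally, at most three replays have $\delta^+=0$. Each contributes at most $1\lesssim S_L$.
\end{proof}

\subsection{Detection Performance}
\subsubsection*{1) Prescribed replay}

\begin{theorem}\label{th:fixed}
Let Assumption \ref{as} hold, let $(T,h)\in\cP$, and let $\mu_1,\dots,\mu_l$ be the eigenvalues of $\Theta(T,h)$.
\begin{enumerate}
\item The miss rate $\beta_{\chi^2}$ of the $\chi^2$ test satisfies $\beta_{\chi^2}\lesssim q(T,h)$ and, with explicit constants,
\begin{equation}\label{explicit}
\frac{1-\gamma}{\prod_i\sqrt{\max\{1,\mu_i\}}}\le\beta_{\chi^2}\le\inf_{t>0}\frac{e^{tJ_{th}/2}}{\prod_i\sqrt{1+t\mu_i}} .
\end{equation}
\item If $h\ge h_0$, every detector has miss rate $\gtrsim q(T,h)$. Hence the $\chi^2$ test and the LR test of level $\gamma$ both have miss rate $\asymp q(T,h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The residual has zero mean, so $\beta_{\chi^2}=\Prob\{\sum_i\mu_iz_i^2\le J_{th}\}$ with independent standard normal $z_i$. The upper bound in \eqref{explicit} is \eqref{ball}. Taking $t=1$ and using \eqref{one} gives $\beta_{\chi^2}\lesssim q(T,h)$. Raising each $\mu_i$ to $\mu_i^+=\max\{1,\mu_i\}$ can only decrease the probability. The density of $N(0,\diag\{\mu_i^+\})$ is at least $\prod_i(\mu_i^+)^{-1/2}$ times the standard one, which proves the lower bound in \eqref{explicit}.

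For 2), choose $b$ such that $\{|z|>b\}$ has standard Gaussian measure at most $(1-\gamma)/2$, and let
\[
E_{T,h}=\{r(T,h)\in\cA_{T,h},\ |r(T,h)|\le b\}.
\]
The part of $\cA_{T,h}$ inside the ball has Gaussian measure, and hence Lebesgue measure, at least $(1-\gamma)/2$. Since $\Theta\gtrsim I$ by Proposition \ref{pr:jump}, the density of $r$ on the ball is $\gtrsim(\det\Theta)^{-1/2}$. This stays true for a residual with mean $\bar r$, as long as $\bar r^\top\Theta^{-1}\bar r\le1$. By \eqref{one},
\begin{equation}\label{lower}
\Prob(E_{T,h})\gtrsim q(T,h)\qquad\text{if }(T,h)\in\cP_0\text{ and }\bar r^\top\Theta^{-1}\bar r\le1 .
\end{equation}
Here $\bar r=0$, so 2) follows. By the Neyman--Pearson lemma, the LR test misses no more often than the $\chi^2$ test.
\end{proof}

\begin{remark}\label{rem:old}
The lower bound on the detection rate in \cite[Theorem 1]{zhao} is $\kappa^2/(1+\kappa^2)$, where $\kappa=(\sum_i\mu_i-J_{th})/(2\sum_i\mu_i^2)$ is required to be nonnegative. Since $\sum_i\mu_i^2\ge(\sum_i\mu_i)^2/l$, we have $\kappa\le l/(8J_{th})$. For $J_{th}\ge l$ the bound is thus at most $1/65$, and it tends to zero as $\sum_i\mu_i\to\infty$. In that limit \eqref{explicit} shows that the detection rate tends to one. The bounds \eqref{explicit} are elementary, and the exact value of $\beta_{\chi^2}$ can be computed by Imhof's method \cite{imhof}. What is new in Theorem \ref{th:fixed} is the order $q(T,h)$ and its optimality. In the passive case $q\equiv1$, and numerical information must be taken from \eqref{explicit}.
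\end{remark}

\subsubsection*{2) Replay chosen by the attacker}

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold, and put $S_\infty=\sum_{T\ge1}\sum_{h=1}^Tq(T,h)$.
\begin{enumerate}
\item The $\chi^2$ test satisfies $\beta(\cI)\lesssim q(\cI)$ for every $\cI\subset\cP$.
\item If $S_\infty<\infty$, every detector satisfies $\beta(\cI)\gtrsim q(\cI)$ for every $\cI\subset\cP_0$. The $\chi^2$ test almost surely misses only finitely many admissible replays. For large $N$ it achieves
\begin{equation}\label{tail}
\beta_N\asymp\sum_{T\ge N}\sigma(T),
\end{equation}
and no detector achieves a smaller order.
\item If $S_\infty=\infty$, every detector almost surely misses infinitely many admissible replays, so that $\beta_N=1$ for all $N$. This remains true if the lag is required to exceed any given constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1) is the union bound applied to Theorem \ref{th:fixed}.

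Let $\cI\subset\cP_0$ consist of replays with $T\le L$ to which \eqref{lower} applies. The Cauchy--Schwarz inequality for the number of events $E_{T,h}$ that occur, together with \eqref{lower} and \eqref{two}, gives
\begin{equation}\label{second}
\beta(\cI)\ge\frac{\big(\sum_{\cI}\Prob(E_{T,h})\big)^2}{\sum_{\cI}\sum_{\cI}\Prob(E_{T,h}\cap E_{T',h'})}\gtrsim\frac{q(\cI)}{S_L}.
\end{equation}
If $S_\infty<\infty$, letting $L\to\infty$ proves the lower bound in 2). The other claims in 2) follow from 1), the Borel--Cantelli lemma, and \eqref{trim}.

For 3), fix $h_1\ge h_0$. We first let the system start from an arbitrary deterministic state $X(0)$, and consider replays with $h_1\le h\le T/2$. By \eqref{jump}, the mean of the residual is
\[
\bar r=-\Psi(\Lambda^h-I)\Lambda^\tau\eta(0)+\E\,\epsilon .
\]
As $\tau\ge T/2$, we have $\E\,\epsilon\to0$ uniformly in $h$ when $T\to\infty$. By \eqref{double},
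\[
\Lambda^\tau\eta(0)\eta(0)^\top(\Lambda^\tau)^\top\lesssim\frac{|\eta(0)|^2}{\tau}\,\Lambda^\tau W_\tau(\Lambda^\tau)^\top\lesssim\frac{|\eta(0)|^2}{\tau}\,W_\tau .
\]
Hence $\bar r\bar r^\top\preceq o(1)\,(I+\Psi\Sigma\Psi^\top)$ by \eqref{Sigma}. Propositions \ref{pr:jump} and \ref{pr:ref} give $\Theta\gtrsim I+\Psi\Sigma\Psi^\top$, so $\bar r^\top\Theta^{-1}\bar r\to0$ uniformly in $h$. Thus \eqref{lower} applies once $T\ge N'$, where $N'$ depends on $X(0)$ and may be taken as large as we wish. By \eqref{second} and \eqref{trim}, some replay with $N'\le T\le L$ and $h\ge h_1$ is missed with probability at least $c\,(S_L-S_{N'})/S_L$. This tends to $c$ as $L\to\infty$. The constant $c>0$ depends neither on $X(0)$, nor on $N'$, nor on the sets $\cA_{T,h}$.

Return to the original system, and let $\mathcal M_N$ be the event that some replay with $T\ge N$ and $h\ge h_1$ is missed. Let $\mathcal H_k$ be the $\sigma$-field generated by $X(0),e(0),\dots,e(k-1)$. Given $\mathcal H_k$, the trajectory from time $k$ on is that of the same system started at the deterministic state $X(k)$. The preceding paragraph, applied with time shifted by $k$, yields $\Prob(\mathcal M_N\mid\mathcal H_k)\ge c$ for all $k$. By L\'evy's zero--one law, the left side converges almost surely to the indicator of $\mathcal M_N$. Therefore $\Prob(\mathcal M_N)=1$ for every $N$.
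\end{proof}

We call the filter \emph{secure} if $S_\infty<\infty$. Under Assumption \ref{as}, this property depends only on the Jordan blocks of $F$ on the unit circle.

\subsection{Security of the Detection Scheme}
\begin{remark}[secret parity matrices]
It is suggested in \cite{zhao} that keeping the parity matrix and the window length secret protects the detector. Every $\chi^2$ statistic formed from parity residuals inside our window is the squared norm of an orthogonal projection of $r$, and so is at most $|r|^2$. If the filter is not secure, Theorem \ref{th:main} provides infinitely many replays with $|r|^2\le J$, for any $J>0$. Each of them passes all such tests with thresholds at least $J$. An attacker who knows the model needs only an upper bound on the window and a lower bound on the threshold.
\end{remark}

\begin{remark}[false alarms over an infinite horizon]
Use the threshold $J(k)=J_0+8\ln k$ at time $k$, with $J_0\ge1$. Since $\E\,e^{|r|^2/4}=2^{l/2}$ without attack, the probability of ever raising a false alarm is at most $2^{l/2}e^{-J_0/4}\pi^2/6$. Taking $t=1/J(k)$ in \eqref{ball} shows that the upper bound for the replay $(T,h)$ grows only by a factor $O((\ln T)^{l/2})$. The exponents obtained below for $\beta_N$ are therefore still achieved.
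\end{remark}

\begin{remark}[scope]
The lower bounds do not cover detectors that use information other than plant parity residuals, such as a key, a time stamp, the controller equations, or the entire packet history. The upper bounds assume exact transmission and verbatim replay. They do not cover an attacker who decodes the packets and encodes new ones.
\end{remark}

\section{Filter Design for Guaranteed Detection}
\subsection{Passive and Low-Order Designs}
\begin{corollary}\label{cor}
A filter with $D\le4$ is not secure. This includes the passive design, every asymptotically stable filter, the first-order orthogonal filter with $p\le4$, and every filter of order $\nu\le2$ with $p=1$.
\end{corollary}

\begin{proof}
We have $\sigma(T)\gtrsim T^{1-D/2}\ge T^{-1}$. In the listed cases, $D=0$, $D=0$, $D=p$, and $D\le\nu^2$, respectively.
\end{proof}

In these cases, no optimization of the parity matrix helps against an attacker who can wait.

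\subsection{Active Design with Repeated Poles}
\begin{theorem}\label{th:roots}
Let Assumption \ref{as} hold, let every $\lambda_j$ be a root of unity, and put $D_1=\sum_j(m_j-1)^2$. The filter is secure if and only if $D_1\ge3$. In that case the $\chi^2$ test has $\beta_N\asymp N^{1-D_1/2}$, which is the best order for any detector.
\end{theorem}

\begin{proof}
Dropping the $a_j$ in \eqref{q} gives $q(T,h)\le T^{-D_1/2}h^{-(D-D_1)/2}$. Equality holds when $h$ is a common multiple of the orders of the $\lambda_j$. One such lag shows that $\sigma(T)\gtrsim T^{-D_1/2}$, so the series diverges if $D_1\le2$. If $D_1\ge3$, some $m_j\ge2$, and $D-D_1=\sum_j(2m_j-1)\ge3$. Summing over $h$ then gives $\sigma(T)\asymp T^{-D_1/2}$, and Theorem \ref{th:main} applies.
\end{proof}

The $\nu$-fold integrator $(1-z^{-1})^\nu\zeta=y$ has $D_1=p(\nu-1)^2$. A single integrator is therefore never secure, a double integrator is secure exactly for $p\ge3$, and a triple integrator is secure for every $p$. By Corollary \ref{cor}, three is the least order of a secure filter for one output.

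\subsection{Active Design with a Marginally Stable Filter}
Repeated poles make the transmitted signal grow quickly. If all $m_j=1$, as for an orthogonal $A_\zeta$, its covariance at time $k$ is only $O(k)$, and
\[
q(T,h)=\prod_{j=1}^d\big(h+T|\lambda_j^h-1|^2\big)^{-1/2}.
\]
Such a filter is not secure for $d\le4$. For $d\ge5$ the pole angles matter, since roots of unity fail by Theorem \ref{th:roots}. Put
\[
g=\lfloor d/2\rfloor,\qquad\kappa_d=\frac{dg}{2g+4}.
\]
Thus $\kappa_5=5/4$, $\kappa_6=9/5$, and $\kappa_d\ge d/4>1$ for all $d\ge5$. We use the following condition on real numbers $\theta_1,\dots,\theta_g$:
\begin{equation}\label{dioph}
\inf_{h\ge1}\ h^{1+\varepsilon}\prod_{j=1}^g\|h\theta_j\|>0\qquad\text{for every }\varepsilon>0 .
\end{equation}
It holds for almost every $\theta$ by the Borel--Cantelli lemma. By Schmidt's theorem \cite{schmidt}, it also holds whenever the $\theta_j$ are real algebraic numbers and $1,\theta_1,\dots,\theta_g$ are linearly independent over $\mathbb Q$. Square roots of distinct primes are an example.

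\begin{theorem}\label{th:rot}
Let Assumption \ref{as} hold, with all $m_j=1$ and $d\ge5$.
\begin{enumerate}
\item For every choice of the $\lambda_j$ and every detector, $\beta_N\gtrsim N^{1-\kappa_d}$.
\item Let the $\lambda_j$ be $e^{\pm2\pi\mathrm i\theta_1},\dots,e^{\pm2\pi\mathrm i\theta_g}$, together with $1$ if $d$ is odd, and let \eqref{dioph} hold. Then $\sigma(T)=T^{-\kappa_d+o(1)}$, the filter is secure, and the $\chi^2$ test has $\beta_N=N^{1-\kappa_d+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The nonreal $\lambda_j$ form at most $g$ conjugate pairs $e^{\pm2\pi\mathrm i\theta_j}$, and the others are $\pm1$. For $T\ge2$, let $K=\lfloor(T/2)^{1/(g+2)}\rfloor$. By Dirichlet's approximation theorem, some $1\le h\le K^g$ has $\|h\theta_j\|\le1/K$ for all $j$. Then $2h\le T$, and
\[
2h+T|\lambda_j^{2h}-1|^2\lesssim K^g+T/K^2\lesssim T^{g/(g+2)}
\]
for every $\lambda_j$. Hence $\sigma(T)\ge q(T,2h)\gtrsim T^{-\kappa_d}$. The claim follows from part 2) or part 3) of Theorem \ref{th:main}, according to whether the filter is secure.

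2) Fix $\varepsilon>0$, and let $\iota=d-2g\in\{0,1\}$. For $1\le h\le T$, let $H$ be the power of two with $H\le h<2H$. Let $b_j$ be the least integer power of two that is at least $\max\{\|h\theta_j\|,\sqrt{H/T}\}$. This sorts the lags into $O((\ln T)^{g+1})$ classes. In a nonempty class, with $v=b_1\cdots b_g$,
\[
q(T,h)\asymp H^{-\iota/2}T^{-g}v^{-2},\qquad v\gtrsim\max\{H^{-1-\varepsilon},(H/T)^{g/2}\},
\]
where the second bound uses \eqref{dioph}.

The points $h\theta$ of the class lie, modulo one, in the box $\prod_j[-b_j,b_j]$. Cut this box along its first axis into $O(vH^{1+\varepsilon})$ slabs of volume at most $cH^{-1-\varepsilon}$. Two points in one slab would give a difference $1\le h''<H$ with $\prod_j\|h''\theta_j\|\le cH^{-1-\varepsilon}$, which contradicts \eqref{dioph} for small $c$. So the class has $O(vH^{1+\varepsilon})$ members. Its contribution to $\sigma(T)$ is
\[
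\lesssim H^{1+\varepsilon-\iota/2}T^{-g}v^{-1}\lesssim T^{2\varepsilon-g}\min\big\{H^{2-\iota/2},\ T^{g/2}H^{1-(g+\iota)/2}\big\}.
\]
The first expression in the minimum increases with $H$. The second does not, as $g\ge2$. They agree at $H=T^{g/(g+2)}$, where the bound equals $T^{2\varepsilon-\kappa_d}$. With the lower bound from 1), we get $\sigma(T)=T^{-\kappa_d+o(1)}$, and \eqref{tail} completes the proof.
\end{proof}

For the first-order orthogonal filter of \cite{zhao}, $d=p$. A secure choice of $A_\zeta$ thus exists exactly when $p\ge5$, and a block diagonal matrix of rotations attains the best exponent. With $\alpha=1$, the decision is made on the first forged packet. For fewer outputs, the same poles can be realized by raising the order $\nu$.

\subsection{Active Design with Damping}
For implementation, \cite{zhao} advises moving the poles slightly inside the unit circle. By Corollary \ref{cor}, such a filter is eventually defeated. The next theorem says how long this takes.

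\begin{theorem}\label{th:leak}
Take a secure filter satisfying Assumption \ref{as}, with its quantities $\sigma$ and $D$. Replace each $A_i$ by $\rho^iA_i$, where $\rho=e^{-1/M}$ and $M$ is an integer. There is $M_0$ such that, for $M\ge M_0$, $L\ge2M$, and $\cI=\{(T,h)\in\cP:M\le T\le L\}$, the $\chi^2$ test has
\begin{equation}\label{leak}
\beta(\cI)\asymp\min\big\{1,\ L\,\sigma(M)+L^2M^{-D/2}\big\}.
\end{equation}
The lower bound holds for every detector, and the constants do not depend on $M$ or $L$.
\end{theorem}

\begin{proof}
We check that the estimates of Section III are uniform for $\rho$ near one. The new matrix $F$ is $\rho\,U_\rho FU_\rho^{-1}$, with $U_\rho=\diag\{I,\rho I,\dots,\rho^{\nu-1}I\}$. For $\rho$ near one, the eigenvalues $\rho\lambda_j$ are separated from the rest of the spectrum of $\cF$, so their spectral projection is continuous in $\rho$. Hence \eqref{split} holds with $\rho\Lambda$ and $U_\rho V$ in place of $\Lambda$ and $V$, and the dynamics of $X_s$ are uniformly stable. The matrices $\Gamma$ and $\Psi$, the Cayley--Hamilton coefficients, and the form \eqref{form} are continuous in $\rho$. A gain $K$ that stabilizes $(\Lambda,\Gamma)$ at $\rho=1$ does so uniformly nearby. Therefore Proposition \ref{pr:jump} and the comparisons in Proposition \ref{pr:ref} hold uniformly, with the reference process built from $\rho\Lambda$.

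The Appendix shows that the last two inequalities in \eqref{double} hold uniformly for this process, and that \eqref{det} holds uniformly with $q$ replaced by
\[
q_M(T,h)=q(\min\{T,M\},\min\{h,M\}).
\]
Nothing else is used in Proposition \ref{pr:two}, Theorem \ref{th:fixed}, or \eqref{second}. Thus the $\chi^2$ test has $\beta(\cI)\lesssim q_M(\cI)$, and every detector has $\beta(\cI)\gtrsim q_M(\cI\cap\cP_0)/S_{M,L}$, where $S_{M,L}=\sum_{T\le L}\sum_{h\le T}q_M(T,h)$.

For $T\ge M$ we have $\sum_{h\le T}q_M(T,h)=\sigma(M)+(T-M)q(M,M)$, and $q(M,M)\asymp M^{-D/2}$. By \eqref{trim}, omitting the lags below $h_0$ changes this only by a bounded factor. With $\mathcal U=L\sigma(M)+L^2M^{-D/2}$, we get $q_M(\cI)\asymp q_M(\cI\cap\cP_0)\asymp\mathcal U$ and $S_{M,L}\lesssim S_\infty+\mathcal U$. Since $\mathcal U/(S_\infty+\mathcal U)\asymp\min\{1,\mathcal U\}$, \eqref{leak} follows.
\end{proof}

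For the design of Theorem \ref{th:rot}, part 2), the damped signal has covariance $O(M)$ at all times. Its worst-case miss rate on $[M,L]$ tends to zero as $M\to\infty$ if $L\le M^{d/4-\varepsilon}$ for some $\varepsilon>0$. It stays bounded away from zero if $L\ge M^{d/4}$.

\section{Example}
Consider the scalar plant used for the active design in \cite{zhao}, with $A=B_u=B_w=C=1$, $Q=1$, and $R=0.1$. We close the loop with $u=-Ky$, where $K=P/(P+R)$ and $P$ is the positive root of $P^2=Q(P+R)$, and we start it in steady state. The statements below are analytical, and no simulation is involved.

\subsection{Passive Design}
The stationary variance of $x$ is $P$, and the covariance between $x(k+1)$ and $y(k)$ is $(1-K)P-KR=0$. Hence $y$ is white, and $u$ is a static function of $y$. For $h>s$, the spliced window has exactly the attack-free distribution, so the detection rate equals the false alarm rate. In particular, a replay need not change the residual covariance, and \cite[Proposition 2]{zhao} requires an additional hypothesis. That proposition is not used here.

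\subsection{Active Design}
Assumption \ref{as} holds for each filter $\phi(z^{-1})\zeta=y$ in Table \ref{tab}, because the controller is static and $B_w=1$. The five-pole filter is
\[
\phi_5=(1-z^{-1})\prod_{j=1}^2\big(1-2\cos(2\pi\theta_j)z^{-1}+z^{-2}\big),\qquad(\theta_1,\theta_2)=(\sqrt2,\sqrt3).
\]
The first row is the filter simulated in \cite{zhao}. Its detection rate for a prescribed replay tends to one as the lag grows, yet an attacker who chooses the replay defeats it with probability one. The last two filters remove this weakness at no cost in control performance, and $\phi_5$ does so with the same $O(k)$ bound on the transmitted variance.

\begin{table}[h]
\centering
\caption{Orders of the miss rates of the $\chi^2$ test, for $h\ge h_0$. No detector achieves a smaller order.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Filter $\phi$ & Prescribed replay $(T,h)$ & Chosen replay, $\beta_N$\\
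\hline
$1-z^{-1}$ & $h^{-1/2}$ & exactly $1$\\
$(1-z^{-1})^2$ & $T^{-1/2}h^{-3/2}$ & exactly $1$\\
$(1-z^{-1})^3$ & $T^{-2}h^{-5/2}$ & $N^{-1}$\\
$\phi_5$ & $h^{-1/2}\prod_{j=1}^2(h+T\|h\theta_j\|^2)^{-1}$ & $N^{-1/4+o(1)}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
For zero-mean linear Gaussian loops satisfying Assumption \ref{as}, the order of the miss rate of parity space detection under verbatim replay is governed by the Jordan blocks of the output filter on the unit circle. Against an attacker who chooses the replay, the method either fails with probability one or has a worst-case miss rate that tends to zero, and the series $\sum q(T,h)$ decides which. The $\chi^2$ test attains the best order in both the prescribed and the chosen setting.

The constants in the order estimates have not been optimized. Non-Gaussian noise, quantized transmission, and the $o(1)$ term in Theorem \ref{th:rot} are left for further study.

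\section*{Appendix}
\emph{Proof of \eqref{double}.} A fixed complex change of coordinates brings $\Lambda$ to block diagonal form with blocks $\lambda(I+\mathcal N)$, where $|\lambda|=1$ and $\mathcal N$ is the lower shift of size $m$. Resetting the noise covariance to $I$ in the new coordinates changes $W_t$ and $\Sigma$ only by bounded factors. It therefore suffices to treat one block, with conjugate transposes in place of transposes.

The $(i,j)$ entry of $\Lambda^k$ is $\lambda^k\binom{k}{i-j}$. Let $\mathcal D_t=\diag\{t^{1/2},t^{3/2},\dots,t^{m-1/2}\}$. As $t\to\infty$, $\mathcal D_t^{-1}W_t\mathcal D_t^{-1}$ converges to the Gram matrix of the functions $x^{i-1}/(i-1)!$ on $[0,1]$, which is positive definite. Also $W_t\succeq I$ for each $t\ge1$. Thus
\begin{equation}\label{scale}
W_t\asymp\mathcal D_t^2,\qquad t\ge1 .
\end{equation}
This gives the first two inequalities in \eqref{double}. The third follows from $\Lambda^tW_{t'}(\Lambda^t)^*=W_{t+t'}-W_t\preceq W_{3t}$.

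\emph{Proof of \eqref{det}.} Replacing $W_\tau$ by $W_T$ in \eqref{Sigma} changes $\Sigma$ by a bounded factor. If $\tau\ge h$, this holds because $W_T\asymp W_\tau$. If $\tau<h$, then $T<2h$, and \eqref{double} gives $(\Lambda^h-I)W_T(\Lambda^h-I)^*\lesssim W_h$. Put $\varepsilon=h/T$ and $a=|\lambda^h-1|$. By \eqref{scale},
\[
\mathcal D_T^{-1}\Sigma\,\mathcal D_T^{-1}\asymp E^2+BB^*,\qquad
E=\diag\{\varepsilon^{i-1/2}\}_{i=1}^m,\qquad B=\mathcal D_T^{-1}(\Lambda^h-I)\mathcal D_T .
\]
The matrix $B$ is lower triangular, with $|B_{ii}|=a$, $|B_{i+1,i}|=\varepsilon$, and $|B_{ij}|\le\varepsilon^{i-j}$ for $i>j$. We claim that
\begin{equation}\label{block}
\det(E^2+BB^*)\asymp(a^2+\varepsilon)(a^2+\varepsilon^2)^{m-1}.
\end{equation}
The first diagonal entry of $E^2+BB^*$ is $a^2+\varepsilon$, and the others are $\lesssim a^2+\varepsilon^2$. Hadamard's inequality gives the upper bound.

By the Cauchy--Binet formula, the determinant is the sum of the squared moduli of the $m\times m$ minors of $[E\ \ B]$. The minor $\det B$ has modulus $a^m$. The first column of $E$ together with columns $2,\dots,m$ of $B$ gives a minor of modulus $\sqrt\varepsilon\,a^{m-1}$. These two prove the lower bound when $a\ge\varepsilon$, and also when $a$ exceeds a fixed $a_0>0$.

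In the remaining case $a<\min\{\varepsilon,a_0\}$, take the first column of $E$ together with columns $1,\dots,m-1$ of $B$. This minor is $\sqrt\varepsilon$ times the determinant of rows $2,\dots,m$ of those columns. In the expansion of that determinant, every term has $\sum(i-j)=m-1$. The product of the subdiagonal entries has modulus $\varepsilon^{m-1}$. Every other nonzero term contains a diagonal entry of $B$, and so has modulus at most $a\varepsilon^{m-1}$. For small $a_0$ the squared minor is thus $\gtrsim\varepsilon^{2m-1}$, which completes the proof of \eqref{block}.

Finally, $\det\mathcal D_T^2=T^{m^2}$, and $\Sigma\succeq I$ gives $\det(I+\Sigma)\asymp\det\Sigma$. Multiplying over the blocks proves \eqref{det}.

\emph{The damped case.} Let $W_t^\rho$ and $\Sigma^\rho$ be defined by \eqref{Sigma} with $\rho\Lambda$ in place of $\Lambda$, and write $\bar t=\min\{t,M\}$. We have $\rho^{2k}\ge e^{-2}$ for $k<M$. By \eqref{scale}, we also have $W_t^\rho\preceq\sum_{i\ge0}e^{-2i}W_{(i+1)M}\lesssim W_M$. Hence $W_t^\rho\asymp W_{\bar t}$, uniformly in $M$. The last two inequalities in \eqref{double}, and the replacement of $W_\tau^\rho$ by $W_T^\rho$, follow as before.

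If $h\ge M$, then $W_h^\rho\preceq\Sigma^\rho\preceq4W_T^\rho$. So $\Sigma^\rho\asymp W_M$, and $\det(I+\Sigma^\rho)\asymp M^D\asymp q(M,M)^{-2}$. If $h<M$, repeat the computation above with $\mathcal D_{\bar T}$ and $\varepsilon=h/\bar T$. The off-diagonal entries of $B$ are multiplied by $\rho^h\in[e^{-1},1]$, which affects only the constants. The diagonal entries have modulus $a'=|\rho^h\lambda^h-1|$, with $|a'-a|\le h/M\le\varepsilon$. Replacing $a$ by $a'$ changes the right side of \eqref{block} by a bounded factor. In both cases, $\det(I+\Sigma^\rho)\asymp q_M(T,h)^{-2}$.

\end{document}
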